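\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{as}[thm]{Assumption}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\HK}{\mathcal{H}_K}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{A Short Proof of the Finite Sample Bounds for\\
Iterative Regularization with Convex Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Rosasco and Zhou bounded the excess risk of the early stopped subgradient method in a reproducing kernel Hilbert space, for a general convex loss. We give a short, self-contained proof of their main theorem, for the full range of parameters and with the same stopping rule, rates and confidence. The main step is an elementary comparison, made one observation at a time, between the sample error and a Gaussian integral. It takes the place of Talagrand's inequality, chaining and peeling.
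\end{abstract}

\section{Introduction}

Stopping an optimization method early is a way to regularize without a penalty. For the square loss this effect can be analyzed with linear operators \cite{YRC}. Lin, Rosasco and Zhou \cite{LRZ} established it for convex losses that need be neither smooth nor globally Lipschitz. Their main theorem is a high probability bound on the excess risk of the last iterate of the subgradient method, with a rate that reflects both the noise level and the capacity of the kernel. Later analyses such as \cite{WYW,VKR,SMR} use smoothness or curvature of the loss; see also \cite{PZTT,SLS} for recent related work.

The proof in \cite{LRZ} has two difficult parts. The first is a long estimate for the empirical risk of the last iterate, which builds on \cite{SZ}. Today this part can be shortened by means of the moving reference point of Zamani and Glineur \cite{ZG}, see also \cite{LZ}, or the related Moreau envelope potentials of \cite{GS,CR,OPW}. We use these ideas and claim no novelty for them. The second part is a uniform concentration inequality \cite[Lemma 5.2]{LRZ}, stated there without proof. It is a variant of a result in \cite{WYZ} and rests on the theory of local Rademacher complexities \cite{BBM,SC}.

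The contribution of this paper is to dispense with that theory. To each function in a ball of the kernel space we attach a product of independent variables of mean one. The expected supremum of these products can only increase when a factor is replaced by a Gaussian density, as one sees by cutting the real line into two half-lines. After all the factors are replaced, a Gaussian integral gives a determinant, which the capacity condition controls. The sample error bound then follows from Markov's inequality. No result from \cite{LRZ} or from empirical process theory is used.

Section \ref{sec:alg} fixes the setting. Section \ref{sec:main} states the theorem, relates the proof to earlier ones and splits the error into three terms. Section \ref{sec:comp} treats the computational error. Section \ref{sec:sample} treats the sample error and completes the proof.

\section{Learning Algorithm}\label{sec:alg}

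The setting and the notation are those of \cite{LRZ}.

\subsection{Problem Statement}

Let $\rho$ be a Borel probability measure on $Z=X\times Y$, where $X$ is a separable metric space and $Y\subseteq\mR$. The sample $\bz=\{z_i=(x_i,y_i)\}_{i=1}^m$ consists of $m\ge2$ independent draws from $\rho$. The loss $V:\mR\times\mR\to[0,\infty)$ is measurable and convex in its second argument, with left derivative $V'_-$. The expected and empirical risks are
$$
\cE(f)=\int_Z V(y,f(x))\,d\rho,\qquad \cE_\bz(f)=\frac1m\sum_{i=1}^mV(y_i,f(x_i)),
$$
and $f_\rho^V$ denotes a minimizer of $\cE$ among measurable functions. We write
$$
\ell_f(z)=V(y,f(x))-V(y,f_\rho^V(x)),\qquad \cA(f)=\mE\,\ell_f,\qquad \cA_\bz(f)=\frac1m\sum_{i=1}^m\ell_f(z_i).
$$
Thus $\cA(f)=\cE(f)-\cE(f_\rho^V)\ge0$ is the excess risk.

\subsection{The Subgradient Method with Early Stopping}

Let $K$ be a reproducing kernel on $X$ with Hilbert space $(\HK,\|\cdot\|_K)$, so that $f(x)=\la f,K_x\ra_K$ for $K_x=K(x,\cdot)$. Put $B_R=\{f\in\HK:\|f\|_K\le R\}$. We adopt the customary convention that $K$ is measurable and $\HK$ is separable, as is the case for every continuous kernel. Its only purpose is measurability, since it allows the suprema below to be taken over countable sets.

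Given step sizes $\eta_t>0$, the algorithm starts from $f_1=0$, computes
$$
f_{t+1}=f_t-\eta_tg_t,\qquad g_t=\frac1m\sum_{i=1}^mV'_-(y_i,f_t(x_i))K_{x_i},
$$
and returns $f_T$. By the convexity of the loss,
\begin{equation}\label{subgrad}
\cE_\bz(f_t)+\la g_t,f-f_t\ra_K\le\cE_\bz(f),\qquad\forall f\in\HK.
\end{equation}

\section{Main Result with Discussions}\label{sec:main}

\subsection{Assumptions}

We work under the four conditions of \cite{LRZ}. They concern, in order, the growth of the loss, the variance, the approximation error and the capacity.

\begin{as}\label{as:growth}
The quantities $\kappa=\sup_{x\in X}\sqrt{K(x,x)}$, $|V|_0=\sup_{y\in Y}V(y,0)$ and $\|f_\rho^V\|_\infty$ are finite, and there are $q\ge0$ and $c_q>0$ with
\begin{equation}\label{growth}
|V'_-(y,a)|\le c_q(1+|a|^q),\qquad\forall a\in\mR,\ y\in Y.
\end{equation}
\end{as}

\begin{as}
There are $\tau\in[0,1]$ and $c_\tau>0$ with
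\begin{equation}\label{variance}
\mE\,\ell_f^2\le c_\tau R^{2+q-\tau}\cA(f)^\tau,\qquad\forall R\ge1,\ f\in B_R.
\end{equation}
\end{as}

\begin{as}
There are $\beta\in(0,1]$ and $c_\beta>0$ such that the minimizer $f_\lambda$ of $\cE(f)+\lambda\|f\|_K^2$ over $\HK$ satisfies
\begin{equation}\label{approx}
\cA(f_\lambda)+\lambda\|f_\lambda\|_K^2\le c_\beta\lambda^\beta,\qquad\forall\lambda>0.
\end{equation}
\end{as}

\begin{as}\label{as:cap}
Let $\mathcal N(B_1,u,d_{2,\bz})$ be the least number of balls of radius $u$ that cover $B_1$ for the distance $d_{2,\bz}(f,g)=\{\frac1m\sum_{i}(f(x_i)-g(x_i))^2\}^{1/2}$. There are $\zeta\in(0,2)$ and $c_\zeta>0$ with
\begin{equation}\label{capacity}
\mE\log\mathcal N(B_1,u,d_{2,\bz})\le c_\zeta u^{-\zeta},\qquad\forall u>0.
\end{equation}
\end{as}

These assumptions are in force throughout. The letter $C$ denotes positive constants that may change from one occurrence to the next. They depend only on the constants in the assumptions and on the step size parameters $\theta,\eta_1$ below.

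\subsection{Finite Sample Bounds}

The result to be proved is \cite[Theorem 3.5]{LRZ}. To state it compactly, put
$$
\nu=2-\tau+\frac{\zeta\tau}2,\qquad
\tilde\theta=\begin{cases}1-\theta,&\text{when }\theta\ge\frac{q+1}{q+2},\\[2pt]
\theta(1+q)-q,&\text{when }\theta<\frac{q+1}{q+2}.\end{cases}
$$

\begin{thm}[Lin, Rosasco and Zhou]\label{thm:main}
Suppose that Assumptions \ref{as:growth}--\ref{as:cap} hold, and let
\begin{equation}\label{steps}
\eta_t=\eta_1t^{-\theta},\qquad \frac q{q+1}<\theta<1,\qquad
0<\eta_1\le\min\left\{\frac{\sqrt{1-\theta}}{\sqrt2\,c_q(\kappa+1)^{q+1}},\ \frac{1-\theta}{4|V|_0}\right\}.
\end{equation}
Define
\begin{equation}\label{indices}
\gamma=\frac{2}{2\beta\tilde\theta\nu+(1-\theta)\{\nu+q(1+\zeta/2)\}},\qquad\alpha=\beta\tilde\theta\gamma,
\end{equation}
and let $T=\lceil m^\gamma\rceil$. Then for every $0<\delta<1$, with confidence $1-\delta$,
$$
\cE(f_T)-\cE(f_\rho^V)\le
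\begin{cases}Cm^{-\alpha}\log\frac2\delta,&\text{when }\theta>\frac{q+1}{q+2},\\[2pt]
Cm^{-\alpha}\log m\,\log\frac2\delta,&\text{when }\theta\le\frac{q+1}{q+2}.\end{cases}
$$
\end{thm}

Inserting the two values of $\tilde\theta$ into \eqref{indices} gives the case by case formulas for $\gamma$ and $\alpha$ in \cite{LRZ}. The proof also shows that the factor $\log m$ can be dropped whenever $\beta<1$.

\subsection{Comparison with Other Proofs}

The shortest route to Theorem \ref{thm:main} that we can assemble from the literature joins a modern last iterate bound to a localized concentration inequality, as in \cite{WYZ}, \cite{BBM} or \cite[Chapter 7]{SC}. Proving such an inequality takes symmetrization, a chaining bound, a contraction argument that passes from empirical to true variances, a peeling or fixed point argument, and Talagrand's inequality. Here Lemmas \ref{lem:gauss} and \ref{lem:det}, both proved from scratch, replace all of these. The price is that our argument is specific to subsets of Hilbert balls, while the classical one applies to general function classes.

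Several ideas in Section \ref{sec:sample} have earlier sources. The expected supremum of a family of mean one products is a Shtarkov integral. Gr\"unwald and Mehta \cite{GM} bounded the excess risk by such integrals, which they estimated through Talagrand's inequality and Rademacher complexities. Localizing by a negative drift is the idea behind offset complexities \cite{LRS}. The closest relative of Lemma \ref{lem:gauss} is Mourtada's theorem \cite{Mou} that contractions do not increase the Gaussian Shtarkov integral; that paper also treats ellipsoids. Handling one coordinate and two functions at a time follows the proof of the contraction principle \cite{LT}. The kernel determinant is familiar from regret bounds for Gaussian process prediction \cite{KSF}. Finally, Step 2 of Lemma \ref{lem:det} is an exponential moment bound for a submodular function, of a kind usually obtained by the entropy method \cite{BLM,Von}. What we have not found elsewhere is the direct comparison in Lemma \ref{lem:gauss} between an arbitrary sampling distribution and the Gaussian model, and its use to obtain fast rates.

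\subsection{Error Decomposition}

For any reference function $f_*\in\HK$ we have the identity
\begin{equation}\label{decomp}
\tfrac13\cA(f_T)=\left\{\tfrac13\cA(f_T)-\cA_\bz(f_T)\right\}+\left\{\cE_\bz(f_T)-\cE_\bz(f_*)\right\}+\cA_\bz(f_*),
\end{equation}
a variant of the decomposition in \cite{LRZ}. The middle term is the computational error. The last term involves one fixed function and is comparable to its approximation error. The first term is the sample error. Because of the factor $\frac13$, its mean at a fixed function $f$ is $-\frac23\cA(f)$, and this drift will absorb the variance.

\section{Computational Error}\label{sec:comp}

This section is deterministic. We assume \eqref{steps} and put $p=2\theta-q(1-\theta)$. Then $p>\theta$, and $p>1$ exactly when $\theta>\frac{q+1}{q+2}$.

\subsection{Bounds on Iterates}

We begin with the induction used in \cite{LRZ}. The constant $r$ is added here because the inequality $\kappa(1+\kappa^q)\le(\kappa+1)^{q+1}$ can fail when $q<1$.

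\begin{lemma}\label{lem:norm}
For all $t\ge1$, we have $\|f_t\|_K\le3t^{(1-\theta)/2}$ and $\eta_t^2\|g_t\|_K^2\le9t^{-p}$.
\end{lemma}

\begin{proof}
Let $r=1$ if $q\ge1$ and $r=3$ if $q<1$. In both cases $\kappa(1+\kappa^qr^q)\le\sqrt{2r^2-1}\,(\kappa+1)^{q+1}$. We show by induction that
$$
\|f_t\|_K^2\le r^2(1-\theta)\sum_{k=1}^{t-1}k^{-\theta},
$$
which is at most $r^2t^{1-\theta}$. This is clear for $t=1$. If it holds for $t$, then \eqref{growth} and \eqref{steps} give
$$
\eta_t^2\|g_t\|_K^2\le\eta_t^2c_q^2\kappa^2(1+\kappa^qr^q)^2t^{q(1-\theta)}\le(r^2-\tfrac12)(1-\theta)t^{-p}.
$$
Also $-\la g_t,f_t\ra_K\le|V|_0$, by \eqref{subgrad} with $f=0$. Hence
\[
\|f_{t+1}\|_K^2-\|f_t\|_K^2\le2\eta_t|V|_0+\eta_t^2\|g_t\|_K^2\le r^2(1-\theta)t^{-\theta}.\qedhere
\]
\end{proof}

\subsection{Computational Error for the Last Iterate}

Let $\Lambda_T=T^{-\tilde\theta}$ when $\theta>\frac{q+1}{q+2}$, and $\Lambda_T=T^{-\tilde\theta}\log T$ otherwise. The next proof uses a moving reference point as in \cite{ZG}, inside a potential of the type used in \cite{GS,CR}.

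\begin{lemma}\label{lem:last}
For all $T\ge2$ and $f_*\in\HK$,
$$
\cE_\bz(f_T)-\cE_\bz(f_*)\le C\left(T^{\theta-1}\|f_*\|_K^2+\Lambda_T\right).
$$
\end{lemma}

\begin{proof}
Put $S_t=\sum_{k=t}^T\eta_k$ and $\omega_t=\eta_t/S_t$. Define
$$
u_1=f_*,\qquad u_{t+1}=(1-\omega_t)u_t+\omega_tf_t,\qquad Q_t=\cE_\bz(u_t)+\frac{\|u_t-f_t\|_K^2}{2S_t}.
$$
For $t<T$ we have $S_{t+1}=(1-\omega_t)S_t$ and $u_{t+1}-f_{t+1}=(1-\omega_t)(u_t-f_t)+\eta_tg_t$. Expanding the square and using the convexity of $\cE_\bz$, we get
$$
Q_{t+1}\le(1-\omega_t)Q_t+\omega_t\left\{\cE_\bz(f_t)+\la g_t,u_t-f_t\ra_K\right\}+\frac{\eta_t^2\|g_t\|_K^2}{2S_{t+1}}
\le Q_t+\frac{\eta_t^2\|g_t\|_K^2}{2S_{t+1}},
$$
since by \eqref{subgrad} the term in braces is at most $\cE_\bz(u_t)\le Q_t$. At the last step $S_T=\eta_T$, so \eqref{subgrad} gives
$$
\cE_\bz(f_T)\le\cE_\bz(u_T)+\|g_T\|_K\|u_T-f_T\|_K\le Q_T+\tfrac12\eta_T\|g_T\|_K^2.
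$$
Add these inequalities and use Lemma \ref{lem:norm} and $S_t\ge(T-t+1)\eta_T$ to obtain
$$
\cE_\bz(f_T)-\cE_\bz(f_*)\le CT^\theta\left(\frac{\|f_*\|_K^2}T+\sum_{t=1}^T\frac{t^{-p}}{T-t+1}\right).
$$
Splitting at $t=T/2$ bounds the sum by $\frac2T\sum_{t\le T}t^{-p}+(T/2)^{-p}(1+\log T)$. This is at most $C/T$ if $p>1$, and at most $CT^{-p}\log T$ if $p\le1$. Since $p-\theta=\theta(1+q)-q$, the lemma follows.
\end{proof}

\section{Sample Error and Finite Sample Bounds}\label{sec:sample}

\subsection{Sample Errors}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\bx=(x_1,\dots,x_m)$, write $K[\bx]=(K(x_i,x_j))_{i,j}$ and $f(\bx)=(f(x_i))_i$. The following comparison is the key step.

\begin{lemma}\label{lem:gauss}
Let $\cF\subseteq B_R$ be nonempty and $a>0$. Let $h_f:Z\to\mR$, $f\in\cF$, be measurable functions with $|h_f(z)-h_g(z)|\le a|f(x)-g(x)|$ for all $f,g\in\cF$ and $z=(x,y)\in Z$. Put
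$$
W_f(z)=\Phi(h_f(z))+\mE\,\Phi(-h_f).
$$
Then for every $\sigma>0$,
$$
\mE\sup_{f\in\cF}\prod_{i=1}^mW_f(z_i)\le e^{a^2R^2/(2\sigma)}\,\mE\det(I+\sigma K[\bx])^{1/2}.
$$
\end{lemma}

\begin{proof}
{\sl Step 1: One observation.} Let $(w_f)_{f\in\cF}$ be bounded nonnegative weights. Fix $z$ and $f,g\in\cF$. Let $H$ be the half-line of mass $\Phi(h_f(z))$ under the normal law $N(af(x),1)$ that extends to $-\infty$ if $f(x)\le g(x)$, and to $+\infty$ otherwise. Under $N(ag(x),1)$, its complement has mass
$$
\Phi\bigl(a|f(x)-g(x)|-h_f(z)\bigr)\ge\Phi(-h_g(z)).
$$
Integrating separately over $H$ and its complement, we see that
$$
w_f\Phi(h_f(z))+w_g\Phi(-h_g(z))\le\int_\mR\sup_{f'\in\cF}w_{f'}\varphi(u-af'(x))\,du.
$$
Take the supremum over $f$ and $g$, and then the expectation in $z$. This gives the second inequality in
\begin{equation}\label{onestep}
\mE\sup_fw_fW_f(z)\le\mE\Bigl[\sup_fw_f\Phi(h_f(z))+\sup_gw_g\Phi(-h_g(z))\Bigr]
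\le\mE\int_\mR\sup_fw_f\varphi(u-af(x))\,du,
\end{equation}
and the first follows from the definition of $W_f$.

{\sl Step 2: The whole sample.} Apply \eqref{onestep} to $z_1,\dots,z_m$ in turn. At stage $i$, hold the other variables fixed and take $w_f=\prod_{j<i}\varphi(u_j-af(x_j))\prod_{j>i}W_f(z_j)$. By Tonelli's theorem,
\begin{equation}\label{allsteps}
\mE\sup_f\prod_{i=1}^mW_f(z_i)\le\mE\,(2\pi)^{-m/2}\int_{\mR^m}\sup_fe^{-|u-af(\bx)|^2/2}\,du.
\end{equation}
Given $u\in\mR^m$, let $c=(I+\sigma K[\bx])^{-1}u$. Expanding the squares shows that
$$
|u-af(\bx)|^2+\frac{a^2\|f\|_K^2}\sigma-u^\top c
=|u-af(\bx)-c|^2+\frac1\sigma\Bigl\|af-\sigma\sum_ic_iK_{x_i}\Bigr\|_K^2\ge0.
$$
So the integrand in \eqref{allsteps} is at most $e^{a^2R^2/(2\sigma)}\exp\{-\frac12u^\top(I+\sigma K[\bx])^{-1}u\}$. Evaluating this Gaussian integral completes the proof.
\end{proof}

The capacity condition enters only through the determinant.

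\begin{lemma}\label{lem:det}
For $0<\sigma\le1$, we have $\log\mE\det(I+\sigma K[\bx])\le C(\sigma m)^{\zeta/2}$.
\end{lemma}

\begin{proof}
For a list $\bx$ of any length put $D(\bx)=\log\det(I+\sigma K[\bx])$, with $D(\emptyset)=0$.

{\sl Step 1: The mean.} Let $\mu_j$ be the eigenvalues of $K[\bx]/m$, and let $k(u)$ count those exceeding $u$. The map $f\mapsto f(\bx)/\sqrt m$ carries $d_{2,\bz}$ to the Euclidean distance, and carries $B_1$ onto an ellipsoid with semi-axes $\sqrt{\mu_j}$. This ellipsoid contains a $k(u)$-dimensional ball of radius $\sqrt u$. Comparing volumes in that dimension gives $2^{k(u)}\le\mathcal N(B_1,\sqrt u/2,d_{2,\bz})$, so $\mE k(u)\le Cu^{-\zeta/2}$ by \eqref{capacity}. Since $0<\zeta<2$,
$$
\mE D(\bx)=\mE\sum_j\log(1+\sigma m\mu_j)=\int_0^\infty\frac{\sigma m\,\mE k(u)}{1+\sigma mu}\,du\le C(\sigma m)^{\zeta/2}.
$$

{\sl Step 2: The exponential moment.} The matrix $I+\sigma K[\bx]$ is the Gram matrix of the vectors $(e_i,\sqrt\sigma K_{x_i})$, where the $e_i$ are orthonormal. Appending a point $x$ multiplies its determinant by the squared distance from the new vector to the span of the old ones. Hence the increment $d(x|\bx)=D(\bx,x)-D(\bx)$ lies in $[0,\log(1+\kappa^2)]$, and it can only decrease when the list $\bx$ is enlarged. For an independent copy $\bx'$ of $\bx$, it follows that
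$$
D(\bx)\le D(\bx',\bx)\le D(\bx')+\sum_{i=1}^md(x_i|\bx').
$$
Given $\bx'$, the summands are independent, and each satisfies $e^d\le1+(1+\kappa^2)d$. Therefore
$$
\log\mE e^{D(\bx)}\le D(\bx')+(1+\kappa^2)\,m\,\mE_x\,d(x|\bx'),
$$
where $x$ is a further independent input. Average over $\bx'$ and note that, by the same monotonicity,
$$
m\,\mE\,d(x|\bx')\le\sum_{i=1}^m\mE\,d(x_i|x_1,\dots,x_{i-1})=\mE D(\bx).
$$
Thus $\log\mE e^{D(\bx)}\le(2+\kappa^2)\,\mE D(\bx)$, and Step 1 applies.
\end{proof}

We now return to the loss. By \eqref{growth}, $V(y,\cdot)$ has Lipschitz constant $c_q(1+b^q)$ on $[-b,b]$. Taking $b=(\kappa+\|f_\rho^V\|_\infty)R$, we find a constant $M\ge c_\tau$ such that for all $R\ge1$ and $f,g\in B_R$,
\begin{equation}\label{lip}
|\ell_f(z)|\le MR^{q+1},\qquad|\ell_f(z)-\ell_g(z)|\le MR^q|f(x)-g(x)|.
\end{equation}

\begin{pro}\label{pro:sample}
Fix $R\ge1$ and $f_*\in B_R$, and suppose that $\epsilon:=(R^{q(1+\zeta/2)}/m)^{1/\nu}\le1$. Let $\cF=\{f\in B_R:\cA(f)\ge R\epsilon\}$. With confidence $1-\delta$, both of the following hold:
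\begin{align}
\tfrac13\cA(f)-\cA_\bz(f)&\le CR\epsilon\log\tfrac2\delta,\qquad\forall f\in\cF,\label{uniform}\\
\cA_\bz(f_*)-2\cA(f_*)&\le CR\epsilon\log\tfrac2\delta.\label{single}
\end{align}
\end{pro}

\begin{proof}
Put $s=\epsilon^{1-\tau}/(3MR^{q+1})$ and $n=m\epsilon^{2-\tau}R^{-q}$. The definitions of $\epsilon$ and $\nu$ give
\begin{equation}\label{n}
n=(R^q\epsilon^{-\tau})^{\zeta/2}\ge1,\qquad\frac n{ms}=3MR\epsilon.
\end{equation}
By \eqref{lip} and \eqref{variance}, every $f\in B_R$ satisfies
\begin{equation}\label{small}
|s\ell_f|\le\tfrac13,\qquad s\,\mE\,\ell_f^2\le\tfrac13(R\epsilon)^{1-\tau}\cA(f)^\tau\le\tfrac13\max\{R\epsilon,\cA(f)\}.
\end{equation}
We shall use repeatedly that $e^v\le1+v+v^2$ for $|v|\le1$. First, it gives $\mE e^{s\ell_{f_*}}\le e^{s(2\cA(f_*)+R\epsilon)}$. By independence, Markov's inequality and \eqref{n}, the bound \eqref{single} holds with confidence $1-\delta/2$.

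For \eqref{uniform} we may assume that $\cF$ is nonempty. For $f\in\cF$ define
$$
h_f=\Phi^{-1}\left(e^{-s\ell_f}-\tfrac12\right).
$$
On $[-\frac13,\frac13]$ the function $e^{-v}-\frac12$ takes values in $[0.2,0.9]$, where $\Phi^{-1}$ is Lipschitz. So by \eqref{lip}, Lemma \ref{lem:gauss} applies with $a=C\epsilon^{1-\tau}/R$. Using $\Phi(-h)=1-\Phi(h)$, then \eqref{small}, and then $e^{s\ell_f}\ge\frac23$, we find
$$
W_f=e^{-s\ell_f}+1-\mE e^{-s\ell_f}\ge e^{-s\ell_f}+\tfrac23s\cA(f)
\ge e^{-s\ell_f}\left(1+\tfrac49s\cA(f)\right)\ge e^{s(\cA(f)/3-\ell_f)}.
$$
Choose $\sigma=\epsilon^{2-2\tau}/n\le1$, so that $a^2R^2/\sigma=Cn$ and $(\sigma m)^{\zeta/2}=n$. The determinant is at least one, so Lemmas \ref{lem:gauss} and \ref{lem:det} yield
$$
\mE\sup_{f\in\cF}\exp\left\{ms\left(\tfrac13\cA(f)-\cA_\bz(f)\right)\right\}\le e^{Cn}.
$$
By Markov's inequality, with confidence $1-\delta/2$ the left side of \eqref{uniform} is at most $(Cn+\log\frac2\delta)/(ms)$ for all $f\in\cF$. In view of \eqref{n}, this proves \eqref{uniform}.
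\end{proof}

\subsection{Deriving the Finite Sample Bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\lambda=T^{\theta-1}$, $f_*=f_\lambda$ and $R=(3+\sqrt{c_\beta})\,T^{(1-\theta)/2}$. Then $f_T\in B_R$ by Lemma \ref{lem:norm}, and $f_*\in B_R$ by \eqref{approx}. Since $T\ge m^\gamma$ and $\tilde\theta\le1-\theta$, condition \eqref{approx} also gives
\begin{equation}\label{bias}
\cA(f_*)+T^{\theta-1}\|f_*\|_K^2\le c_\beta T^{-\beta(1-\theta)}\le c_\beta m^{-\alpha}.
\end{equation}
Let $\epsilon$ be as in Proposition \ref{pro:sample}. From $T\le2m^\gamma$ and \eqref{indices},
$$
(R\epsilon)^\nu=\frac{R^{\nu+q(1+\zeta/2)}}m\le Cm^{\gamma(1-\theta)\{\nu+q(1+\zeta/2)\}/2-1}=Cm^{-\alpha\nu},
$$
so $R\epsilon\le Cm^{-\alpha}$. We claim that with confidence $1-\delta$,
\begin{equation}\label{final}
\cA(f_T)\le C\left(m^{-\alpha}\log\tfrac2\delta+\Lambda_T\right).
\end{equation}
If $\epsilon>1$, then $m$ and hence $R$ are bounded by constants, and \eqref{final} follows from \eqref{lip}. Otherwise we work on the event of Proposition \ref{pro:sample}. If $f_T\notin\cF$, then $\cA(f_T)<R\epsilon\le Cm^{-\alpha}$. If $f_T\in\cF$, we bound the three terms of \eqref{decomp} by \eqref{uniform}, Lemma \ref{lem:last} and \eqref{single}, and then apply \eqref{bias}. This proves \eqref{final}.

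Finally, $\Lambda_T\le m^{-\alpha/\beta}$ when $\theta>\frac{q+1}{q+2}$, and $\Lambda_T\le Cm^{-\alpha/\beta}\log m$ otherwise. As $\beta\le1$, the theorem follows. When $\beta<1$, we have $\Lambda_T\le Cm^{-\alpha}$ in both cases.
\end{proof}

\section{Conclusions}

The finite sample bounds of \cite{LRZ} follow from one telescoping inequality for the iterates and one exponential moment bound for the sample. The latter is reduced to a Gaussian integral, so the variance condition only sets the scale $s$, and the capacity condition only bounds a determinant. Proposition \ref{pro:sample} uses the loss only through \eqref{variance} and \eqref{lip} and makes no reference to the iteration. It therefore applies to any kernel estimator whose norm and empirical risk are under control.

\end{document}
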